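# When Does Decision Feedback Sustain a Finite-Sample Linear Filter? Lock Thresholds for Binary Symbols in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—A rolling-window beamformer can be retrained on its own decisions once the pilots have ended. We ask when this loop sustains itself. We consider real-valued observations of binary symbols through a fixed channel in Gaussian noise, and let the dimension $M$ and the window length $N>M$ grow proportionally. For disjoint windows without diagonal loading, we obtain an explicit sharp threshold that depends on the channel and the noise only through the optimal signal-to-noise ratio (SNR) $\gamma$. Above it, a good initial filter stays locked for exponentially many windows. Below it, even the optimal filter degrades to guessing. As $\gamma\to0$, the threshold is $N\sim3(\pi-2)M/\gamma^2$. Two natural refinements can be harmful at low SNR, even from the optimal start. Calibrating the loading with the estimator that is consistent for pilots raises the worst-case window length to the order $M/\gamma^4$. Refreshing the unloaded filter every $L$ symbols, with $L$ dividing $N$, moves the threshold to $N+L\sim6(\pi-2)M/\gamma^2$. For disjoint windows and noise of bounded condition number, we give a corrected calibration that is consistent without pilots and holds lock under the same condition as the unloaded loop.**

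***Index Terms*—Decision feedback, diagonal loading, finite sample size, random matrix theory, rolling window, self-training.**

## I. Introduction

An adaptive linear receiver estimates a channel vector and a noise covariance matrix from a window of observations whose symbols are known. Zhang, Rubio, Palomar, and Mestre [1] showed how to calibrate the diagonal loading of such a receiver when the window length is comparable to the dimension. They also suggested running it on a rolling window, with decisions in place of pilots, when the initial SNR is good enough [1, Sec. II-C]. Their analysis does not cover this loop.

We ask how good the SNR has to be, and whether the calibration remains valid. A low error rate does not settle either question. Decision errors are determined by the noise and by the previous filter, so each filter passes part of its estimation error to the next. For example, take $N=2M$ and an optimal SNR of 10 dB. The unloaded filter trained on pilots delivers 6.8 dB. Numerical evaluation of our threshold shows that, trained on its own decisions over disjoint windows, it loses the signal.

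### A. Literature Review

Decision-directed adaptation goes back to Lucky [2]. Its convergence was studied for gradient equalizers of fixed dimension in [3], [4]. The finite-sample analyses of least-squares filters in [1], [5], [6] assume known symbols or a known signature.

The closest results concern self-training. Oymak and Gulcu [7] derived the exact recursion for the averaging estimator, which corresponds to infinite loading, in white noise. They also observed that ridge regularization acts like a power iteration at infinite sample size. Takahashi [8] treated regularized convex losses in white noise with the nonrigorous replica method. Frei *et al.* [9] gave sufficient sample sizes for gradient-based self-training.

Wu, Yang, and Sun [10] allowed a general covariance, with real-valued linear pseudo-labels and $M>N$. They showed that repeated fitting forgets the signal, and gave a consistent risk estimator for that setting. Deterministic recursions for other iterations on fresh batches appear in [11].

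The recursions in [7], [8], [10], [11] all use an independent batch at each step. To our knowledge, the lock threshold under unknown interference, the effect of calibrating on hard decisions, and the threshold for overlapping windows have not been determined.

### B. Methodology and Contributions

We show that a window labeled by decisions behaves like a pilot window for a different, *virtual* channel. This is a form of the Bussgang linearization, used for high-dimensional regression in [12]. It makes the results of [1] applicable to each window and leads to three results for disjoint windows:

1. An explicit sharp threshold for the unloaded loop, at every SNR (Theorem 1).
2. Bounds of matching order $M/\gamma^4$ on the worst-case window of the calibrated loop, at low SNR (Theorem 2).
3. A corrected calibration that needs no pilots (Theorem 3).

For overlapping windows, we use a martingale argument instead. It gives the sharp low-SNR threshold of the unloaded loop, including the case of an update after every symbol (Theorem 4). The resulting balance between drift and sampling noise resembles the one found for stochastic gradient descent in [13].

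### C. Organization of the Paper

Section II defines the loop, and Section III states the results. Section IV evaluates the threshold, and Section V concludes. The proofs are in the Appendix.

### D. Notation

The norm $\|\cdot\|$ is Euclidean or spectral. An event has *overwhelming probability* if it fails with probability at most $\exp(-\theta N)$, for some $\theta>0$ and all large $N$. We write $\xi\asymp\xi'$ if, for each fixed $\iota>0$, $\|\xi-\xi'\|\le\iota$ with overwhelming probability.

A property of the $k$th filter holds *persistently from $k_0$* if, for some $\theta>0$, it holds for all $k_0\le k\le\exp(\theta N)$ with overwhelming probability. The constant $k_0$ never depends on $N$, and it is $0$ when omitted.

## II. Problem Formulation

### A. Signal Model

We observe
$$y_n=hs_n+R^{1/2}\xi_n\in\mathbb R^M. \tag{1}$$
The symbols $s_n$ are uniform on $\{\pm1\}$, the vectors $\xi_n$ are standard Gaussian, and all are independent. The channel $h$ and the covariance $R\succ0$ are unknown. Let $R_y=R+hh^T$ and
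$$x(w)=\frac{h^Tw}{\sqrt{w^TRw}},\qquad \gamma=h^TR^{-1}h. \tag{2}$$
The output SNR of a filter $w$ is $x(w)^2$, and $x(w)=0$ means an error probability of $1/2$. The *clairvoyant* filter $R^{-1}h$ attains the maximum $x=\sqrt\gamma$.

### B. The Rolling-Window Procedure

The data arrive in blocks of length $L$, and $N=KL$ for an integer $K$. In block $j$, the decisions are $d_n=\operatorname{sign}(w_{j-1}^Ty_n)$. The initial filter $w_0=\dots=w_{K-1}$ is given. For $k\ge K$, the window $W_k$ consists of blocks $k-K+1,\dots,k$, and we form
$$\hat h=\frac1N\sum_{n\in W_k}y_nd_n,\qquad \hat R_y=\frac1N\sum_{n\in W_k}y_ny_n^T,\qquad w(\rho)=(\hat R_y+\rho I)^{-1}\hat h. \tag{3}$$
With $\hat R=\hat R_y-\hat h\hat h^T$, this is a positive multiple of $(\hat R+\rho I)^{-1}\hat h$, the filter of [1]. We set $w_k=w(\rho_k)$ and $x_k=x(w_k)$.

### C. Choice of the Loading Factor

The *unloaded loop* takes $\rho_k=0$. To define the calibration of [1], let
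$$1+\hat\delta=\Big(1-\tfrac1N\operatorname{tr}[\hat R(\hat R+\rho I)^{-1}]\Big)^{-1},$$
$$\hat A=\hat h^Tw-\hat\delta(1-\hat h^Tw),\qquad \hat B=(1+\hat\delta)^2w^T\hat Rw, \tag{4}$$
where $w=w(\rho)$. Then $\hat A^2/\hat B$ is the SNR estimator [1, (57)]. The *calibrated loop* maximizes it over $\mathcal I=[0,\,3\operatorname{tr}\hat R/M]$, the range used in [1, Sec. IV-A].

## III. Main Results

### A. Assumptions and Further Definitions

The SNR $\gamma>0$ and the initial value $x_0$ stay fixed as $M,N\to\infty$. We use the following assumptions where indicated.

**(A1)** The windows are disjoint ($L=N$), and $M/N\to c\in(0,1)$.

**(A2)** The eigenvalues of $R$ lie in a fixed compact subset of $(0,\infty)$.

Put $\kappa=c/(1-c)$ and $t=\gamma/(1+\gamma)$. We work with the whitened observations $z_n=R_y^{-1/2}y_n$. The signal direction is the unit vector $e=R_y^{-1/2}h/\sqrt t$. A filter $w$ is represented by the unit vector $u$ along $R_y^{1/2}w$, and
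$$m=e^Tu,\qquad x(w)=\frac{\sqrt t\,m}{\sqrt{1-tm^2}}. \tag{5}$$
With $p_0=\sqrt{2/\pi}$, define the following functions of $x$:
$$p=p_0\exp(-x^2/2),\qquad G=\operatorname{erf}(x/\sqrt2)-xp,\qquad b=p\sqrt{1+x^2}, \tag{6}$$
$$V=1-tG^2-2xpG-b^2, \tag{7}$$
$$F(x)=\frac{tG+xp}{\sqrt{1+(\kappa-1)V-(tG+xp)^2}}, \tag{8}$$
$$\Psi(x)=\frac{(\gamma-x^2)\,G\,(tG+2xp)}{(1+\gamma)\,x^2\,V}. \tag{9}$$

### B. Asymptotic Equivalents for One Window

Consider a window whose decisions are made by a deterministic filter $w_\circ$, with direction $u$ and $x=x(w_\circ)$. Scale it so that $w_\circ^TR_yw_\circ=1$. The next two lemmas are uniform in $w_\circ$. Under (A1), they therefore apply to each window conditionally on the past.

*Lemma 1:* Assume (A1)–(A2). The virtual channel $g=\mathsf E(y_nd_n)$ and its whitened version $\beta=R_y^{-1/2}g$ satisfy
$$g=Gh+bR_yw_\circ,\qquad \beta=\sqrt t\,Ge+bu,\qquad 1-\|\beta\|^2=V>0. \tag{10}$$
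The pair $(\hat h,\hat R_y)$ can be coupled with the same statistics of a pilot window, with channel $g$ and Gaussian noise of covariance $R_y-gg^T$, so that the differences are $\asymp0$.

*Proof:* See the Appendix. ■

For $\rho\ge0$, let $v=R_y^{1/2}w(\rho)$, and define $\lambda\ge0$, $D$, and $\mu$ by
$$\rho=\lambda\Big(1-\frac{\operatorname{tr}D}N\Big),\qquad D=R_y(R_y+\lambda I)^{-1},\qquad \mu=\frac{\operatorname{tr}D^2}N. \tag{11}$$
The solution is unique because $d\rho/d\lambda=1-\mu\ge1-M/N$.

*Lemma 2:* Assume (A1)–(A2). For each bounded deterministic vector $a$, and simultaneously for all $\rho$ in a bounded subset of $[0,\infty)$,
$$a^Tv\asymp a^TD\beta, \tag{12}$$
$$\|v\|^2\asymp\|D\beta\|^2+\frac{\mu}{1-\mu}\big(V+\|(I-D)\beta\|^2\big), \tag{13}$$
$$\hat A\asymp\beta^Tv,\qquad \hat A^2+\hat B\asymp\|v\|^2,\qquad \rho(1+\hat\delta)\asymp\lambda. \tag{14}$$

*Proof:* See the Appendix. ■

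### C. The Threshold of the Unloaded Loop

*Theorem 1:* Assume (A1), and let $R\succ0$ be arbitrary. The unloaded loop satisfies $x_{k+1}\asymp F(x_k)$. For $x_0>0$, the following hold.

(a) If $\Psi(x_*)>\kappa$ for some $x_*\in(0,x_0]$, then $x_k\ge x_*$ persistently.

(b) If $\Psi<\kappa$ throughout $(0,x_0]$, then for every $\eta>0$, $|x_k|\le\eta$ persistently from some $k_0$.

*Proof:* See the Appendix. ■

The critical window length is therefore given by
$$\frac NM=1+\frac1{\max_{0<x\le\sqrt\gamma}\Psi(x)}. \tag{15}$$
With a shorter window, every initial filter loses the signal. With a longer one, lock holds as soon as $x_0$ exceeds $\inf\{x>0:\Psi(x)>\kappa\}$. The transition is discontinuous: since $\Psi(0+)=0$, the maximum is attained at a positive $x$, and that level can be sustained with every longer window.

As $\gamma\to0$, we have $G\sim p_0x^3/3$ and $V\to1-2/\pi$. Hence, uniformly in $x$,
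$$\Psi(x)=\frac{4+o(1)}{3(\pi-2)}\,x^2(\gamma-x^2). \tag{16}$$
The critical ratio is then asymptotic to $3(\pi-2)/\gamma^2$.

### D. The Calibrated Loop

By (14),
$$\frac{\hat A^2}{\hat A^2+\hat B}\asymp\|\beta\|^2\cos^2\angle(\beta,v). \tag{17}$$
Thus the calibration aligns the filter with $\beta$. With pilots, $\beta$ is parallel to $e$, and calibration is asymptotically at least as good as no loading. With decisions, $\beta$ contains the previous filter.

*Theorem 2:* There is an absolute constant $c_0>0$ with the following properties. Assume (A1), and start the calibrated loop from the clairvoyant filter.

(a) If $\gamma\le c_0$, $c\le\gamma^4/50$, and (A2) holds, then $x_k\ge\sqrt{\gamma/2}$ persistently.

(b) If $50\gamma^4\le c\le c_0$, then for every $\eta>0$ there is a model $(h,R)$ with optimal SNR $\gamma$ in which $x_k^2\le\eta\gamma$ persistently from some $k_0$. The model satisfies (A2), and $R$ is the identity plus a positive semidefinite matrix of rank two.

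*Proof:* See the Appendix. ■

Suppose that $\gamma$ is small and $50\gamma^4\le c\le\gamma^2/4$. By (16), the unloaded loop keeps half of the optimal SNR against every interference. Two interferers suffice to take an arbitrarily large fraction of it from the calibrated loop.

The proof shows why. In each window, calibration accepts a bias of order $\sqrt c$ in order to reduce a variance of order $c$. Fresh sampling errors are nearly orthogonal and add in squares. The bias keeps pointing toward the stronger interferer and adds linearly.

### E. A Consistent Estimator of the True SNR

The remedy is to subtract the term $bu$ in (10), as in the fixed-point step of FastICA [14]. To estimate $b$, we use the ratio of the first absolute moment of the output to its root mean square, an idea from [15].

The function $\Lambda(x)=b+xG/\sqrt{1+x^2}$ has derivative $G(1+x^2)^{-3/2}$, so it increases from $p_0$ to $1$ on $[0,\infty)$. On window $k+1$, rescale $w_k$ so that $w_k^T\hat R_yw_k=1$. Set $\hat x=\Lambda^{-1}(\max\{p_0,w_k^T\hat h\})$ and
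$$\hat C(\rho)=\frac{\hat A-b(\hat x)\,w_k^T\big[\hat h-\rho(1+\hat\delta)w(\rho)\big]}{\sqrt{\hat A^2+\hat B}}. \tag{18}$$
The *corrected loop* maximizes $\hat C$ over $\mathcal I$. It requires neither pilots nor knowledge of $\gamma$.

*Theorem 3:* Assume (A1)–(A2).

(a) Uniformly over positive $x_k$ bounded away from zero, and simultaneously for $\rho\in\mathcal I$,
$$\frac{\hat C(\rho)}{G(\hat x)}\asymp\frac{x(w(\rho))}{\sqrt{1+x(w(\rho))^2}}. \tag{19}$$
Hence the corrected loop attains $x_{k+1}\asymp\max_{\rho\in\mathcal I}x(w(\rho))$.

(b) Theorem 1(a) also holds for the corrected loop.

(c) There is an absolute constant $c_1>0$ such that, if $R=I$, $\gamma\le c_1$, and $c\le c_1\gamma$, then the corrected loop started from the clairvoyant filter has $x_k\ge\sqrt{\gamma/3}$ persistently.

*Proof:* See the Appendix. ■

Part (c) shows that loading is worth keeping. In white noise, it reduces a sufficient window length from the order $M/\gamma^2$ to the order $M/\gamma$.

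### F. Overlapping Windows

When $L<N$, the decisions in a window depend on earlier observations in the same window, and Lemma 1 no longer applies. Let $\alpha_*=6(\pi-2)$.

*Theorem 4:* Fix $\alpha>0$ with $\alpha\ne\alpha_*$, and fix $\eta>0$. The following holds for all sufficiently small $\gamma$. Let $R\succ0$ be arbitrary, let $L$ be any divisor of $N$, possibly depending on $N$, and let $(N+L)/M\to\alpha/\gamma^2$. Then the unloaded loop started from the clairvoyant filter satisfies $|x_k^2/\gamma-m_\infty^2|\le\eta$ persistently from $k_0K$, for some $k_0$, where
$$m_\infty^2=\begin{cases}\frac12\big(1+\sqrt{1-\alpha_*/\alpha}\,\big),&\alpha>\alpha_*,\\[2pt] 0,&\alpha<\alpha_*.\end{cases}$$

*Proof:* See the Appendix. ■

For $L=N$, this agrees with (16). At low SNR, a receiver that updates after every symbol needs twice the window of one that updates once per window.

## IV. Numerical Evaluation

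The table gives approximate values of (15). They are evaluations of the formula, not Monte Carlo results.

| $\gamma$ | 0 dB | 5 dB | 10 dB | 15 dB |
|---|---|---|---|---|
| $\max\Psi$ | 0.110 | 0.378 | 0.934 | 2.45 |
| Critical $N/M$ | 10.1 | 3.65 | 2.07 | 1.41 |

The customary choice $N=2M$ from [5] thus needs slightly more than 10 dB under decision feedback. With pilots, one has $\beta=\sqrt t\,e$, and the output SNR tends to $\gamma^2/(\gamma+\kappa+\gamma\kappa)$. For $\gamma=10$ and $\kappa=1$, this is the 6.8 dB quoted in Section I.

## V. Conclusions and Discussion

For binary symbols in Gaussian noise, we have determined when the unloaded filter can be retrained on its own decisions over disjoint windows. At low SNR, both pilot-based calibration and frequent updating can destroy a lock that would otherwise hold. The criterion (18) removes the first effect.

The constants in Theorem 2 are not sharp. We have not treated $M\ge N$, larger constellations, or time-varying channels. For overlapping windows, the threshold at moderate SNR and the effect of loading remain open.

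## Appendix

We use Gaussian concentration, Bernstein's inequality, and the standard bounds on extreme singular values of Gaussian and sub-Gaussian matrices [16]. Bernstein's inequality extends to conditionally subexponential martingale differences by iterating the bound on the moment generating function.

Each persistence claim follows from a union bound. After all other parameters are fixed, we fix a small tolerance for the relations $\asymp$. They then hold in all of the first $\exp(\theta N)$ steps with overwhelming probability, provided that $\theta$ is small enough.

### A. Proof of Lemma 1

We have $\mathsf E(s_nd_n)=\operatorname{erf}(x/\sqrt2)=G+xp$. Also $w_\circ^TRw_\circ=1/(1+x^2)$. Regressing the noise on its projection on $w_\circ$ gives
$$\mathsf E(R^{1/2}\xi_nd_n)=bRw_\circ=bR_yw_\circ-xph.$$
This proves the formulas for $g$ and $\beta$, and (5) gives $1-\|\beta\|^2=V$. Since $V=\mathsf E(d_n-\beta^Tz_n)^2$ and $d_n$ is not linear in $z_n$, we have $V>0$. By continuity, $V$ is bounded away from zero for $x^2\le\gamma$.

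Choose a plane containing $e$ and $u$. Let $X$ be the $N\times3$ matrix holding $d_n$ and the two coordinates of $z_n$ in that plane. The remaining coordinates form a standard Gaussian matrix $Z$ independent of $X$.

The virtual pilot window, whitened by $R_y^{-1/2}$, has the same structure because $\beta$ lies in the plane. The rows of its matrix $\tilde X$ have the same second moments as those of $X$. Hence $X^TX/N\asymp\tilde X^T\tilde X/N$.

Write $X=U(X^TX)^{1/2}$ with $U^TU=I$. The conditional law of $(U^TZ,Z^TZ)$ does not depend on $X$, so we may use the same pair in both windows. The Gram matrix of $[X,Z]$ has blocks $X^TX$, $(X^TX)^{1/2}U^TZ$, and $Z^TZ$. Since $\|U^TZ\|\le2\sqrt N$ with overwhelming probability, the two Gram matrices divided by $N$ differ by $\asymp0$. ■

### B. Proof of Lemma 2

Consider first the virtual pilot window and a fixed $\rho>0$. Put
$$\tilde R=R_y-gg^T,\quad q=(\hat R+\rho I)^{-1}\hat h,\quad \bar q=(\tilde R+\lambda I)^{-1}g,\quad 1+\delta=\lambda/\rho.$$
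For Gaussian pilot windows with bounded channel and covariance, [1, Theorems 1 and 2, Lemma 2, and (62)] give the following relations, with differences that vanish almost surely:
$$\hat\delta\approx\delta,\qquad a^Tq\approx(1+\delta)a^T\bar q,\qquad 1+\hat h^Tq\approx(1+\delta)(1+g^T\bar q),$$
$$q^T\tilde Rq\approx(1+\hat\delta)^2q^T\hat Rq\approx(1+\delta)^2\,\frac{\bar q^T\tilde R\bar q+\mu}{1-\mu}.$$
In the normalized traces we have replaced $\tilde R$ by $R_y$, which is a rank-one change.

Now $w(\rho)=q/(1+\hat h^Tq)$. Likewise, $\bar w=\bar q/(1+g^T\bar q)$ equals $(R_y+\lambda I)^{-1}g$. Dividing gives the limits in (12) and (14). Since $(1+g^T\bar q)^{-1}=1-g^T\bar w$, it also gives
$$w^TR_yw\approx\bar w^TR_y\bar w+\frac\mu{1-\mu}\big(1-2g^T\bar w+\bar w^TR_y\bar w\big),$$
which is the limit in (13).

We next strengthen the convergence. By [1, (65)], we may write $\hat h=g+\tilde R^{1/2}\xi/\sqrt N$ and $\hat R=\tilde R^{1/2}YY^T\tilde R^{1/2}/N$, where $\xi$ and the $M\times(N-1)$ matrix $Y$ are independent and standard Gaussian. Note that $\tilde R\succeq VR_y$. With overwhelming probability, $\|\xi\|\le2\sqrt N$ and the singular values of $Y/\sqrt N$ lie in $[(1-\sqrt c)/2,\,3]$.

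On that set, the resolvent identity shows that every random quantity in (12)–(14) is Lipschitz in $(\rho,\hat h,\hat R)$, with a constant independent of $N$. It is therefore $O(N^{-1/2})$-Lipschitz in $(\xi,Y)$. Extend it to a Lipschitz function on the whole space and apply Gaussian concentration about the median.

The limits above identify the median. They hold along every sequence of choices of $(w_\circ,a)$, and hence uniformly. The deterministic sides are also Lipschitz in $\rho$, so a finite net of positive values covers all $\rho$, including zero. Finally, Lemma 1 and the Lipschitz dependence on $(\hat h,\hat R)$ transfer the result to the decision window. ■

### C. Proof of Theorem 1

The unloaded loop is invariant under invertible linear transformations of the data. We may therefore take $R=I$, so that (A2) holds.

The components of $\beta$ along and across $e$ satisfy
$$\beta_\parallel=\frac{tG+xp}{\sqrt t},\qquad \beta_\perp^2=p^2\Big(1-\frac{x^2}\gamma\Big).$$
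Using $G'=x^2p$ and $p'=-xp$, we obtain
$$\beta_\parallel'=\frac p{\sqrt t}\Big(1-\frac{x^2}{1+\gamma}\Big),\qquad (\beta_\perp^2)'=-\frac{2xp}{\sqrt t}\beta_\parallel',\qquad V'=-2\sqrt t\,G\beta_\parallel'. \tag{20}$$
Thus, on $[0,\sqrt\gamma]$, $\beta_\parallel$ increases while $\beta_\perp^2$ and $V$ decrease.

At $\rho=0$, Lemma 2 shows that the next value of $m$ is equivalent to
$$m_+=\frac{\beta_\parallel}{\sqrt{\beta_\parallel^2+\beta_\perp^2+\kappa V}}.$$
By (5), this is the map (8). The map $F$ is odd, and it is increasing by (20). For $x>0$, the inequality $F(x)>x$ is equivalent to
$$\kappa V<\beta_\parallel^2\,\frac{1-m^2}{m^2}-\beta_\perp^2=\Big(1-\frac{x^2}\gamma\Big)\Big[\frac{(tG+xp)^2}{x^2}-p^2\Big]=V\Psi(x).$$
The same equivalence holds with both inequalities reversed.

In case (a), take the tolerance below $F(x_*)-x_*$. Then $x_k\ge x_*$ implies $x_{k+1}\ge x_*$.

In case (b), we may assume $\eta<x_0$. Let $\iota=\frac12\min_{[\eta,x_0]}(x-F(x))>0$ be the tolerance. While $|x_k|\in[\eta,x_0]$, it decreases by at least $\iota$ per step. Once $|x_k|\le\eta$, we have $|x_{k+1}|\le F(\eta)+\iota<\eta$. ■

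### D. Proof of Theorem 2

By (12), $\beta^Tv$ is positive and bounded away from zero. By (17), the calibrated filter therefore minimizes $\angle(\beta,v)$ over $\mathcal I$, up to an arbitrarily small error.

*Part (a).* Compare with $\rho=0$ and use the triangle inequality. Up to an arbitrarily small error,
$$\angle(e,v)\le\angle(e,\beta)+\arctan\frac{\sqrt{\kappa V}}{\|\beta\|}.$$
Both terms on the right decrease with $x\ge0$, by (20). Moreover, (10) gives
$$\angle(e,\beta)=\angle(e,u)-\arcsin\frac{G\sqrt{t(1-m^2)}}{\|\beta\|}.$$
The region $m\ge\sqrt3/2$ is thus preserved if $\kappa<tG^2(1-m^2)/V$ at $m=\sqrt3/2$. As $\gamma\to0$, this bound is asymptotic to $3\gamma^4/(128(\pi-2))$, and $3/(128(\pi-2))>1/50$. In that region, $x^2\ge3t/4\ge\gamma/2$ for small $\gamma$.

*Part (b).* Put $\epsilon=c(\pi-2)/2$ and $r=\epsilon^{-1/2}$. The hypothesis implies $\gamma^2\le1/(5r)$. Choose $\varphi\in(0,\pi/4)$ with $9\varphi^2\le\eta$, and let
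$$R_y=\operatorname{diag}(r,2r,1,\dots,1),\qquad e=(\cos\varphi,\sin\varphi,0,\dots,0)^T,\qquad h=\sqrt t\,R_y^{1/2}e.$$
For small $c_0$, we have $(1-t)r>1$. Then $R=R_y-hh^T$ has the stated form, and $h^TR^{-1}h=\gamma$. Since $\operatorname{tr}\hat R/M\asymp1$, the range of $\lambda$ corresponding to $\mathcal I$ contains $[0,1]$ and lies in $[0,4]$. Below, $o(1)$ refers to $c\to0$ and is uniform in $u$, $\lambda$, and $\varphi$.

Write $u=(u_1,u_2,u_b)$, where $u_b$ holds the last $M-2$ coordinates. We show by induction that
$$u_1>0,\qquad u_2>0,\qquad \|u_b\|^2\le\epsilon. \tag{21}$$
This holds initially, since $u=e$. Under (21), $m\ge\frac12\sin\varphi$. The unit vector $\hat\beta=\beta/\|\beta\|$ is proportional to $u+\nu e$, where $\nu=\sqrt t\,G/b$. Since $G\le p_0x^3/3$ and $x\le\sqrt\gamma\,m$,
$$0<\nu\le\frac{\gamma^2m}2\le\frac{u_1+\varphi u_2}{10r}. \tag{22}$$
Hence $\|\hat\beta_b\|^2=Q\epsilon$ with $Q\le1$. Also $\beta_1$ and $\beta_2$ are bounded below by a positive constant depending only on $\gamma$ and $\varphi$. By (12), the next filter has positive first and second coordinates.

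We now bound the selected loading from below. The last term of (13), divided by $\|\beta\|^2$, equals $\epsilon(1+o(1))/(1+\lambda)^2$. The diagonal entries of $D$ are $r/(r+\lambda)$, $2r/(2r+\lambda)$, and $1/(1+\lambda)$. Using
$$\|D\hat\beta\|^2-(\hat\beta^TD\hat\beta)^2=\sum_{i<j}\hat\beta_i^2\hat\beta_j^2(D_{ii}-D_{jj})^2,$$
we find that $\sin^2\angle(\beta,v)=\epsilon\,(J(\lambda)+o(1))$, where
$$J(\lambda)=\frac{\hat\beta_1^2\hat\beta_2^2}4\lambda^2+\frac{1+Q\lambda^2}{(1+\lambda)^2}.$$
On $[0,0.6]$,
$$\tfrac12J'(\lambda)\le\frac\lambda{16}-\frac{1-\lambda}{(1+\lambda)^3}<-0.06.$$
The calibration therefore selects $\lambda\ge1/2$. By (12) and (13), the next value of $\|u_b\|^2$ is
$$\epsilon\Big(\frac{1+Q}{(1+\lambda)^2}+o(1)\Big)\le\epsilon\Big(\frac89+o(1)\Big).$$
This completes the induction.

Finally, let $\tau=u_1/u_2$. For $\lambda\ge1/2$ and $r\ge2$, we have $D_{11}/D_{22}\le1-1/(5r)$. By (12) and (22), with a small enough tolerance, the next ratio satisfies
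$$\tau_+\le\Big(1-\frac1{5r}\Big)\Big(\tau+\frac{\tau+\varphi}{10r}\Big)+\frac\varphi{20r}\le\Big(1-\frac1{10r}\Big)\tau+\frac{3\varphi}{20r}.$$
Thus $\tau\le2\varphi$ from some $k_0$ on. Then $m\le3\varphi$, and $x^2\le\gamma m^2\le\eta\gamma$. ■

### E. Proof of Theorem 3

Condition on $w_k$. By Bernstein's inequality, scaling it with $\hat R_y$ is equivalent to scaling it with $R_y$, and
$$w_k^T\hat h\asymp u^T\beta=\Lambda(x_k).$$
Hence $\hat x\asymp x_k$. By (12) and (14),
$$w_k^T\big[\hat h-\rho(1+\hat\delta)w(\rho)\big]\asymp w_k^T\big[g-\lambda(R_y+\lambda I)^{-1}g\big]\asymp u^TD\beta\asymp u^Tv.$$
The numerator of (18) is therefore equivalent to $(\beta-bu)^Tv=\sqrt t\,G\,e^Tv$. The denominator is equivalent to $\|v\|$. With (5), this proves (a).

Since $0\in\mathcal I$, part (a) gives $x_{k+1}\ge F(x_k)$ up to any fixed tolerance. The proof of Theorem 1(a) then gives (b).

For (c), suppose that $m\ge1/\sqrt2$. Then $\beta_\perp^2\le\beta_\parallel^2$, and $\beta_\parallel^2\ge\|\beta\|^2/2\ge1/\pi$ by (20). The choice $\lambda=1$ is available. It makes $D$ equal to $(1+\gamma)/(2+\gamma)$ along $e$ and to $1/2$ across $e$. By Lemma 2,
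$$\tan^2\angle(e,v)\le\Big(\frac{2+\gamma}{2+2\gamma}\Big)^2+O(c).$$
This is less than $1$ for small $c_1$. By (a), the region $m\ge1/\sqrt2$ is preserved, and there $x^2\ge t/2\ge\gamma/3$. ■

### F. Proof of Theorem 4

Let $\mathsf E_{n-1}$ denote expectation given the data before $z_n$. For scalars $f_n$ determined by the data up to $z_n$, write
$$S(f)=\frac1N\sum_n\big(z_nf_n-\mathsf E_{n-1}(z_nf_n)\big).$$

*Lemma 3:* Let the sum run over at most $TN$ consecutive indices, with $T$ fixed and $M/N$ bounded away from $0$ and $\infty$. Suppose that $f_n$ and $f_n'$ have bounded conditional sub-Gaussian norms. For a unit vector $a$ determined before the first index,
$$a^TS(f)\asymp0,\qquad S(f)^TS(f')\asymp\frac M{N^2}\sum_n\mathsf E_{n-1}(f_nf_n').$$

*Proof:* Let $\delta_n=z_nf_n-\mathsf E_{n-1}(z_nf_n)$. Its projection on any predictable unit vector is conditionally centered and subexponential. Bernstein's inequality gives the first claim.

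For the second, polarization reduces it to $f'=f$. The partial sums satisfy
$$\|S_n\|^2=\frac1{N^2}\sum_{i\le n}\|\delta_i\|^2+\frac2N\sum_{i\le n}S_{i-1}^T\delta_i.$$
We have $\|\mathsf E_{i-1}(z_if_i)\|=O(1)$, $\max_i|\,\|z_i\|^2/M-1|\asymp0$, and $N^{-1}\sum_i(f_i^2-\mathsf E_{i-1}f_i^2)\asymp0$. So the first term has the claimed equivalent at the last index, and it is bounded by a constant $C$ throughout.

In the second term, replace $S_{i-1}$ by zero whenever $\|S_{i-1}\|^2>C+1$. By Bernstein's inequality and a union bound, all its partial sums are then $\asymp0$. On that event, induction on $n$ shows that the replacement never occurs. ■

In the rest of the proof, constants in $O(\cdot)$ depend only on $\alpha$, and those in $O_T(\cdot)$ also on $T$. Note that $M/N=O(\gamma^2)$. We use Lemma 3 with tolerance $\gamma^4$.

*Step 1: A linear recursion.* Let $u_k$ be the direction of $w_k$, and let $m_k=e^Tu_k$. By (6) and (10),
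$$\frac{\beta(u)}{p_0}=u+\psi(u),\qquad \psi(u)=O(\gamma^2)\,u+\Big(\frac{\gamma^2m^3}3+O(\gamma^3)\Big)e, \tag{23}$$
where both coefficients are scalars. Let $\beta_n$ be the value of $u+\psi(u)$ for the filter that detects $z_n$, and put $r_n=d_n/p_0-\beta_n^Tz_n$. Then
$$\mathsf E_{n-1}(z_nr_n)=0,\qquad \mathsf E_{n-1}r_n^2=\frac{\pi-2}2+O(\gamma^2).$$

Let $\bar u_k$ and $\Delta_k$ be the mean and the diameter of $u_{k-K},\dots,u_{k-1}$. Let $\bar\psi_k$ be the corresponding mean of $\psi$. The vectors $u^\circ=u_{k-K}$ and $\beta^\circ=u^\circ+\psi(u^\circ)$ are determined before $W_k$. Define $v_k=R_y^{1/2}w_k/p_0$ and
$$\Sigma_k=\frac1N\sum_{W_k}z_nz_n^T,\qquad \zeta_k=\frac1N\sum_{W_k}z_nr_n,\qquad \chi_k=\frac1N\sum_{W_k}(z_nz_n^T-I)(\beta_n-\beta^\circ).$$
The normal equations read
$$v_k=\bar u_k+\bar\psi_k+\zeta_k+\chi_k-(\Sigma_k-I)(v_k-\beta^\circ).$$

The singular value bound gives $\|\Sigma_k-I\|=O(\gamma)$. Lemma 3 gives $\|\zeta_k\|=O(\gamma)$ and $\|\chi_k\|=O(\gamma\Delta_k+\gamma^2)$, and it shows that $e^T\zeta_k$ and $u^{\circ T}\zeta_k$ are $O(\gamma^4)$. It follows that
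$$\|v_k-u^\circ\|=O(\Delta_k+\gamma),\qquad u^{\circ T}v_k=1+O(\Delta_k^2+\gamma^2).$$
Hence $\|v_k\|=1+O(\Delta_k^2+\gamma^2)$. We obtain
$$u_k=\bar u_k+\zeta_k+\omega_k,\qquad \|\omega_k\|=O(\Delta_k^2+\gamma^2), \tag{24}$$
where
$$\omega_k=\bar\psi_k+\chi_k-(\Sigma_k-I)(v_k-\beta^\circ)+(1-\|v_k\|)u_k.$$

*Step 2: Consecutive filters stay close.* Consider any recursion in which each term is the mean of the previous $K$ terms plus a forcing term of norm at most $\Phi$. By induction, the forcing changes the $i$th new term by at most $(1+1/K)^{i-1}\Phi$. Over $TK$ steps, this is at most $3^T\Phi$.

Without forcing, each new term is a convex combination of the $K$ old ones. Let $K'=\lceil K/2\rceil$. Each of the first $K'$ new terms puts weight at least $1/K$ on each of the $K'$ latest old terms. Each of the next $K-K'$ terms averages over these $K'$ new terms, so it puts weight at least $1/(2K)$ on the same old terms. The $K$ new terms thus share a total weight of at least $1/4$, and their diameter is at most $3/4$ of the old diameter.

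With forcing, a diameter $\Delta$ becomes at most $\frac34\Delta+6\Phi$ after $K$ steps, and at most $\Delta+6\Phi$ in between. Starting from zero, it never exceeds $30\Phi$.

Apply this to (24) with $\Phi=\max_k\|\zeta_k\|+\gamma$. As long as the earlier forcing terms are at most $\Phi$, we have $\Delta_k=O(\gamma)$, so $\|\omega_k\|=O(\gamma^2)\le\gamma$. The bound on the forcing therefore propagates. Next apply the same argument to $m_k$, whose forcing is $O(\gamma^2)$. We conclude that
$$\|u_i-u_j\|=O(\gamma),\qquad |m_i-m_j|=O(\gamma^2)\qquad\text{for }|i-j|\le K. \tag{25}$$

*Step 3: Displacement over $T$ windows.* Fix an integer $T$, and assume $T\gamma\le1$. Let $l\ge K-1$ and $l'=l+TK$. Put
$$\vartheta=\frac{2K}{K+1},\qquad \epsilon=\frac{(\pi-2)M}{2N},\qquad \tilde u_k=\sum_{j=0}^{K-1}\frac{2(K-j)}{K(K+1)}u_{k-j}.$$
Since $\tilde u_k-\tilde u_{k-1}=(\vartheta/K)(u_k-\bar u_k)$,
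$$\tilde u_{l'}-\tilde u_l=\frac\vartheta K\sum_{k=l+1}^{l'}(\zeta_k+\omega_k). \tag{26}$$
The terms $\omega_k$, and the terms $\zeta_k$ with $k<l+K$, contribute $O(\gamma)$. The rest equals $\vartheta S(f)$ with $f_n=\ell_nr_n$. The deterministic weights $\ell_n\in[0,1]$ equal $1$ for all but at most $2N$ of the $TN$ indices. Lemma 3 gives $\|S(f)\|^2=\epsilon(T+O(1))$. By (25), $\|\tilde u_k-u_k\|=O(\gamma)$, and so
$$\|u_{l'}-u_l\|^2=\vartheta^2\epsilon T+O(\sqrt T\gamma^2). \tag{27}$$

*Step 4: Drift toward the signal.* We project (26) on $a=e-m_lu_l$, which is orthogonal to $u_l$. For $|i-j|\le K$, (25) shows that both $e^T(u_i-u_j)$ and $u_j^T(u_i-u_j)$ are $O(\gamma^2)$. Together with (27), this gives
$$a^T(\tilde u_{l'}-\tilde u_l)=a^Tu_{l'}+O(\sqrt T\gamma^2).$$

For $l<k<l+K$, we have $u_l^T\zeta_k=u_{k-K}^T\zeta_k+O(\gamma^2)$. Hence $a^T(\zeta_k+\omega_k)=O(\gamma^2)$.

Now let $l+K\le k\le l'$. Then $a$ is determined before $W_k$, so $a^T\zeta_k$ and $a^T\chi_k$ are $O(\gamma^4)$. For $l\le j\le l'$, (25) gives $a^Tu_j=O_T(\gamma)$ and $m_j=m_l+O_T(\gamma^2)$. By (23),
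$$a^T\big[\bar\psi_k+(1-\|v_k\|)u_k\big]=\tfrac13\gamma^2m_l^3(1-m_l^2)+O_T(\gamma^3).$$

It remains to bound $a^T(\Sigma_k-I)(v_k-\beta^\circ)$. We have $v_k-\beta^\circ=u_k-u_{k-K}+O(\gamma^2)$. Solve the linear recursion (24) from step $l$, and split each $\zeta_j$ into its samples up to block $l$ and its later samples. The first bound of Step 2 gives
$$v_k-\beta^\circ=a'+S(f)+O_T(\gamma^2).$$
Here $a'$ is determined at step $l$, and $f_n$ is $r_n$ times a deterministic weight of size $O_T(1)$. The identity itself shows that $\|a'\|=O_T(1)$.

Also $(\Sigma_k-I)a=S(f')$, where $f_n'=a^Tz_n$ on $W_k$ and $f_n'=0$ elsewhere. Since $\mathsf E_{n-1}(f_nf_n')=0$, Lemma 3 makes both $S(f')^Ta'$ and $S(f')^TS(f)$ of size $O_T(\gamma^4)$. The remainder contributes $O_T(\gamma^3)$, because $\|S(f')\|=O(\gamma)$. Summing over $k$ yields
$$a^Tu_{l'}=\tfrac13\vartheta T\gamma^2m_l^3(1-m_l^2)+O(\sqrt T\gamma^2)+O_T(\gamma^3). \tag{28}$$

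*Step 5: Conclusion.* Since $u_l$ and $u_{l'}$ are unit vectors,
$$m_{l'}-m_l=a^Tu_{l'}-\tfrac12m_l\|u_{l'}-u_l\|^2.$$
Moreover, $\vartheta\epsilon=(\pi-2)M/(N+L)\to(\pi-2)\gamma^2/\alpha$. Thus (27) and (28) give
$$m_{l'}-m_l=\tfrac13\vartheta T\gamma^2\big[H(m_l)+O(T^{-1/2})+O_T(\gamma)\big],$$
$$H(m)=m\Big[m^2(1-m^2)-\frac{\alpha_*}{4\alpha}\Big].$$
The number $m_\infty\ge0$ is the largest zero of $H$. The function $H$ is negative on $(m_\infty,1]$ and positive just to the left of $m_\infty$.

Fix a small $\eta'>0$. Choose $T$ large and then $\gamma$ small, so that each step has size less than $\eta'$ and the errors in the bracket are less than half the minimum of $|H|$ on $[m_\infty-2\eta',m_\infty-\eta']\cup[m_\infty+\eta',1]$. Starting from $m_{K-1}=1$, the sequence sampled every $TK$ updates enters $[m_\infty-2\eta',m_\infty+2\eta']$ after a number of steps bounded independently of $N$, and it stays there.

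The intermediate values differ by $O(T\gamma^2)$, and $x_k^2/\gamma=m_k^2+O(\gamma)$ by (5). Taking $\eta'$ and $\gamma$ small enough completes the proof. ■
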